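# A simplex gradient step can destroy the Q-superlinear convergence of coordinate rotations on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free algorithm NMDFU of Grippo and Rinaldi adds to Rosenbrock's method an acceleration step along a simplex gradient. We ask whether this step improves the asymptotic rate on strictly convex quadratics when the line searches are exact. In two variables, with condition number $\kappa>1$, we prove that Rosenbrock's method alone terminates or converges Q-superlinearly from every starting point outside at most one line. With the acceleration step, this behavior survives on an open set of initial data if $\kappa<2$. If $\kappa>2$, almost every run is infinite and is not Q-superlinear, and if $(\kappa-1)^3\ge\kappa$, no infinite run is Q-superlinear. In $n$ variables, under a spectral gap condition, Rosenbrock's method finds the principal axes and converges Q-superlinearly from an open set of initial data. With the acceleration step, the first direction of a nondegenerate infinite run cannot converge to the eigenvector of a simple smallest eigenvalue.

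**Keywords** Derivative-free optimization · Rosenbrock method · Coordinate rotation · Simplex gradient · Superlinear convergence

## 1 Introduction

We study two derivative-free methods on the model problem

$$\min_{x\in R^n} f(x)=\tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$.

The first is the method of Rosenbrock [15]. It searches along $n$ orthonormal directions and then rotates them so that the first one points along the displacement just made. The second is Algorithm NMDFU of Grippo and Rinaldi [8]. Before each rotation, it builds a simplex gradient from the points just visited and makes one more search, along the negative of this vector. This *acceleration step* also affects the next rotation. With exact searches it cannot increase $f$, so it is natural to expect that it does no harm. The question of this paper is whether that is so asymptotically.

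Global convergence of Rosenbrock's method is treated in [2] for exact searches, and in [8], together with that of NMDFU, for inexact nonmonotone searches. Worst-case bounds for nonmonotone direct search have recently been given in [4]. These results do not describe what the rotation achieves. The expectation that the rotated directions line up with the axes of a quadratic is folklore and is not ours (see [6,14] for early discussions of the method), but we know of no published proof. Convergence of directions to conjugacy was proved in [12] for a different, Jacobi-like procedure, and the rotations in [7] use explicit curvature estimates.

Our approach is to treat the iteration as a dynamical system, as Akaike [1] did for steepest descent. Similar in spirit are the two-variable analysis of Shor's r-algorithm in [3] and recent work on superlinear convergence of cyclic steepest descent [9] and of the Barzilai–Borwein method [11].

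For problem (1) with exact line searches we obtain the following results.

- For $n=2$, Rosenbrock's method terminates or satisfies $\|x_{k+1}\|/\|x_k\|=O(\kappa^{-k})$, except on at most one line of starting points for each initial frame (Proposition 3).
- For $n=2$, the acceleration step has a threshold at $\kappa=2$. Below it, Q-superlinear convergence occurs on a set of positive measure. Above it, this happens only on a null set, and for no infinite run once $\kappa\ge2.3247\ldots$ (Proposition 6).
- For $n=2$ and any $\kappa>1$, a bidirectional acceleration step makes an open set of runs converge linearly, with a ratio arbitrarily close to the worst ratio of steepest descent (Proposition 7).
- For any $n$, if $\lambda_2/\lambda_1>1$ is strictly the smallest ratio of consecutive eigenvalues, Rosenbrock's method finds the ordered principal axes and converges Q-superlinearly from an open set of initial data (Proposition 8). The acceleration step excludes this limit frame for all nondegenerate infinite runs (Proposition 9).

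Section 2 defines the algorithms, and Sect. 3 collects some identities in two variables. Sections 4 and 5 analyze the planar iteration without and with the acceleration step. Section 6 deals with $n$ variables, and Sect. 7 lists what remains open.

## 2 The algorithms with exact line searches

We take $A$ diagonal, with eigenvectors $e_1,\dots,e_n$, and allow any orthonormal initial frame. A *state* is a pair $(x,D)$, where $x\neq0$ and $D=(d^1,\dots,d^n)$ is orthonormal. The index $k$ counts major steps. When it is omitted, a prime refers to the next major step.

> **Major step from $(x,D)$**
>
> **Step 1 (coordinate search).** Set $y^0=x$. For $i=1,\dots,n$ set $y^i=y^{i-1}+\sigma_id^i$, where $\sigma_i\in R$ minimizes $f$ on this line.
>
> **Step 2 (acceleration).** Set $x'=y^n+\alpha z$, where
> $$z=\sum_{i=1}^n\big((d^i)^TAd^i\big)\,\sigma_i\,d^i. \tag{2}$$
> In **Algorithm R**, $\alpha=0$. In **Algorithm RS**, $\alpha$ minimizes $f(y^n+\alpha z)$ over $\alpha\ge0$. In **Algorithm RS$^\pm$**, it minimizes over $\alpha\in R$.
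>
> **Step 3 (rotation).** Set $s=x'-x$ and $\mu_i=s^Td^i$. Obtain $D'$ by Gram–Schmidt orthonormalization of $n$ vectors, the $i$-th of which is $\sum_{j\ge i}\mu_jd^j$ if $\mu_i\ne0$, and $d^i$ otherwise.

The new first direction is $s/\|s\|$ if $\mu_1\ne0$, and $d^1$ if $\mu_1=0$. If all $\mu_i$ are nonzero, then $D'$ is, up to signs, the orthonormalization of $(s,d^1,\dots,d^{n-1})$; compare [13]. The signs of the directions and the scale of $x$ play no role.

The vector $z$ is the acceleration direction of [8].

**Lemma 1** *If all $\sigma_i$ are nonzero, the simplex gradient of $f$ on $y^0,\dots,y^n$ is $g=-z/2$.*

*Proof* The interpolation conditions are $\sigma_i\,g^Td^i=f(y^i)-f(y^{i-1})=-\frac12\sigma_i^2(d^i)^TAd^i$. □

This simplex gradient is the discrete gradient of Itoh and Abe [10], whose connection with relaxation methods is known [5]. When some $\sigma_i=0$, the algorithm in [8] samples an auxiliary point, and (2) is the limit as the sampling distance tends to zero.

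Apart from this convention, runs of R and RS are runs of Algorithms NMLSR1 and NMDFU of [8]. To see this, take memory $M=0$, a sufficient decrease parameter not exceeding $\lambda_1/2$, and the modulus of each nonzero exact stepsize as the first trial stepsize. Algorithm RS$^\pm$ is a bidirectional variant.

A run *terminates* if some $x_k=0$, and is *infinite* otherwise. We put $q_k=f(x_{k+1})/f(x_k)$. An infinite run is Q-superlinear if and only if $q_k\to0$.

## 3 Basic relations in two variables

In Sects. 3–5 we take $n=2$ and $A=\mathrm{diag}(r,1)$, where $r=1/\kappa<1$. Write $d^1=(\cos\theta,\sin\theta)$ and $d^2=(-\sin\theta,\cos\theta)$, with $\theta$ taken modulo $\pi$. Let $t=\tan\theta$, and let $p$ be the slope of $x$. In the frame $D$ the Hessian is $\begin{pmatrix}a&b\\b&c\end{pmatrix}$, where

$$a=\frac{r+t^2}{1+t^2},\qquad b=\frac{(1-r)t}{1+t^2},\qquad c=\frac{1+rt^2}{1+t^2},\qquad ac-b^2=r. \tag{3}$$

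If $x$ has frame coordinates $(\xi_1,\xi_2)$, then $\sigma_1=-(a\xi_1+b\xi_2)/a$ and $\sigma_2=-r\xi_2/(ac)$. Define $Y=c\sigma_2/\sigma_1\in R\cup\{\infty\}$. Then

$$Y=\frac{r\,x^Td^2}{x^TAd^1}=\frac{r(p-t)}{r+tp},\qquad \frac{f(y^2)}{f(x)}=\frac{b^2}{ac}\cdot\frac{Y^2}{Y^2+r}. \tag{4}$$

In particular, $b\ne0$ and $Y\neq0$ throughout an infinite run.

The point $y^2$ is $A$-orthogonal to $d^2$. It has slope $rt$, and its frame coordinates are proportional to $(c,-b)$, while those of $z$ are proportional to $(a,Y)$. Since $\nabla f(y^2)=b\sigma_2d^1$, the unconstrained minimizer along $z$ is

$$\alpha=-\frac{ab\,\sigma_1\sigma_2}{z^TAz}. \tag{5}$$

Thus, for finite $Y$, Algorithm RS has $\alpha\ne0$ exactly when $bY<0$.

**Lemma 2** *Suppose that $0<|Y|<\infty$, $\mu_1\ne0$ and $x'\ne0$. Then*

$$Y'=-(Y+b)\ \text{ if }\alpha=0,\qquad Y'=\frac{c}{a-c}\Big(Y+b+\frac{a^2}{Y}\Big)\ \text{ if }\alpha\ne0,\ a\neq c. \tag{6}$$

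*Proof* Let $h$ have frame coordinates $(0,1)$ in the first case and $(a,Y)$ in the second, and let $J$ be the rotation through $\pi/2$. Then $Ax'$ is a nonzero multiple of $Jh$. The new frame is $(s,Js)/\|s\|$, and $rA^{-1}J=JA$, so (4) gives $Y'=s^TAh/\det(h,s)$.

Now $s^TAh=-x^TAh$, and $-Ax$ has frame coordinates $\sigma_1(a,b+Y)$. The determinant equals $-\sigma_1$ in the first case and $\sigma_1Y(a-c)/c$ in the second. □

## 4 Rosenbrock method in two variables

**Proposition 3** *Let $n=2$ and $\kappa>1$, and fix the initial frame. For all $x_0$ outside at most one line through the origin, Algorithm R either terminates or satisfies*

$$t_k\to0,\qquad \|x_{k+1}\|/\|x_k\|=O(\kappa^{-k}).$$

*An exceptional line can exist only if $|t_0|>1$. Runs starting on it satisfy $|t_k|\to1$ and $q_k\to\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

*Proof* Consider an infinite run, so that every $t_k$ is finite and nonzero. Consecutive first directions are never orthogonal, and hence $w_k=1+t_{k-1}t_k\ne0$. For $k\ge1$ the slope of $x_k$ is $rt_{k-1}$. From (4) and $\tan(\theta'-\theta)=Y/c$ we get

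$$Y_k=\frac{rt_{k-1}-t_k}{w_k}=c_k\,\frac{t_{k+1}-t_k}{w_{k+1}}. \tag{7}$$

Write $\tau=t_{k-1}$, $t=t_k$, $w=w_k$ and $\Delta=(1+t^2)(r+t^2)+(1-r)w$. Solving (7) gives

$$t'=\tau-\frac{(1-r)w}{\Delta}\,(\tau+t^3),\qquad w'=\frac{(1+t^2)(1+rt^2)}{\Delta}\,w. \tag{8}$$

We distinguish two cases, and then show that the second occurs on at most one line.

*(a) Some $w_k$ is positive.* By (8), all later ones are positive too. We claim that

$$|t'|<\max\{|\tau|,|t|\}\quad\text{whenever } w>0,\ (\tau,t)\ne(0,0).$$

Indeed, $t'=(1-h)\tau-ht^3$ with $h=(1-r)w/\Delta\in(0,1)$. For $|t|\le1$ this proves the claim, because equality would require $\tau=-t=\pm1$, and so $w=0$. For $t>1$ we have $t'<\max\{\tau,0\}$, while $w'>0$ gives $t'>-1/t$. The case $t<-1$ is symmetric.

Hence $M_k=\max\{|t_{k-1}|,|t_k|\}$ is eventually nonincreasing. Suppose that its limit is positive. The map (8) is continuous on $\{w\ge0\}$, and two iterations strictly reduce the maximum at every nonzero point with $w>0$. So every limit point of $(t_{k-1},t_k)$ has $w=0$, that is, $w_k\to0$. By the last expression in (7), $|Y_k|\to\infty$, and eventually $Y_kb_k<0$. But then (6) gives $|Y_{k+1}|=|Y_k|-|b_k|$, a contradiction.

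Therefore $t_k\to0$. Now (8) gives $t_{k+1}=rt_{k-1}+O(M_k^3)$, so that $M_{k+2}\le rM_k(1+O(M_k^2))$ and $M_k=O(r^{k/2})$. Both $b_k$ and $Y_k$ are $O(M_k)$, and (4) yields $q_k=O(r^{2k})$, which is the asserted rate.

*(b) All $w_k$ are negative.* Then $\Delta>0$ and the signs of $t_k$ alternate. The numbers $v_k=|t_k|$ satisfy $v_{k-1}v_k>1$ and $v_{k+1}=F(v_{k-1},v_k)$, where

$$F(u,v)=u+\frac{(1-r)(uv-1)(u-v^3)}{\Delta}=ru+\frac{(1-r)v(v+u)(v+ru)}{\Delta}. \tag{9}$$

Here $\Delta=P(v)-(1-r)uv$ and $P(v)=1+(1+r)v^2+v^4$.

Suppose that $v_{k-1}>v_k^3$ for some $k$. Then $v_{k+1}>v_{k-1}>\max\{1,v_k\}$. Hence $v_{k+2}<v_k$ and $v_{k+1}>v_{k+2}^3$. By induction, the even and odd subsequences are eventually monotone, with different limits in $[0,\infty]$. If there is no such $k$, both subsequences are nonincreasing.

In either event, $\varphi_k=\arctan v_k$ has limits $\varphi_e,\varphi_o$ along even and odd indices, and $\sum_k|\varphi_{k+2}-\varphi_k|<\infty$. Put $\delta_k=\varphi_k+\varphi_{k+1}-\pi/2\in(0,\pi/2)$, and let $\delta$ be its limit. By (7), $Y_k$ has the sign of $b_k$, and with (6) we obtain

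$$|Y_k|=c_k\cot\delta_k,\qquad |Y_{k+1}|=|Y_k|+|b_k|. \tag{10}$$

If $\delta>0$, then $|Y_k|$ increases to a finite positive limit. This forces $\delta<\pi/2$ and $b_k\to0$. The latter means $\varphi_e,\varphi_o\in\{0,\pi/2\}$, which is incompatible with $0<\delta<\pi/2$. So $\delta=0$ and $|Y_k|\to\infty$.

By (10), $|Y_k|=O(k)$, so $\sum_k\delta_k=\infty$. Also by (10), $\delta_{k+1}/\delta_k-c_{k+1}/c_k\to0$. If $\varphi_e\ne\varphi_o$, the ratio $c_{k+1}/c_k$ stays away from 1. Then $|\varphi_{k+2}-\varphi_k|=|\delta_{k+1}-\delta_k|$ is eventually at least a fixed multiple of $\delta_k$, which contradicts summability. Thus $\varphi_e=\varphi_o=\pi/4$, and (4) gives the stated limit of $q_k$.

It also follows that $v_{k-1}\le v_k^3$ for all $k\ge1$. Together with $v_{k-1}v_k>1$ and $v_0\ge v_2$, this gives $v_k>1$ for all $k\ge0$.

*(c) Uniqueness.* Consider the region $u,v>1$, $\Delta>0$. Since $vP_v>P$ for $v>1$, the condition $\Delta>0$ is preserved when $v$ increases or $u$ decreases. By (9), $F_u>0$. Moreover,

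$$\frac{\partial}{\partial v}\log(F-ru)=\frac1v+\frac1{v+u}+\frac1{v+ru}-\frac{P_v-(1-r)u}{P-(1-r)uv}$$

decreases in $u$, again because $vP_v>P$. It is negative at $u=1/v$, where $F_v=(1-r)u(u-v^3)/\Delta$. Hence $F_v<0$ in the region. Finally, for $u,v>1$ close to 1,

$$F_u-F_v=1+2\,\frac{1-r}{1+r}(u+v-2)+O\big((u+v-2)^2\big)\ge1 .$$

Take two runs as in (b), with the same $t_0$, starting on different lines. They have different $Y_0$, and hence different $v_1$. The differences $\eta_k$ between their values of $v_k$ satisfy $\eta_0=0\ne\eta_1$. By the monotonicity of $F$, the later differences are nonzero and alternate in sign. For large $k$, the mean value theorem gives

$$|\eta_{k+1}|=F_u|\eta_{k-1}|-F_v|\eta_k|\ge\min\{|\eta_{k-1}|,|\eta_k|\}.$$

This contradicts $\eta_k\to0$. □

## 5 The acceleration step in two variables

We first show that Algorithm RS can be Q-superlinear in only one way.

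**Lemma 4** *An infinite run of Algorithm RS is Q-superlinear if and only if $b_k\to0$.*

*Proof* Sufficiency follows from (4). Conversely, let $q_k\to0$. Call a limit point $(t,p)$ of the pairs of slopes *oblique* if $t\ne0,\infty$. We must show that there is no such point.

If $\alpha\ne0$, Step 2 multiplies $f$ by the squared sine of the angle, in the $A$-inner product, between the vectors with frame coordinates $(c,-b)$ and $(a,Y)$. Together with (4), this shows that every oblique limit point has $Y=0$ or $Y=-ab/c$. In both cases $-1<Y/t\le0$ by (3). Hence $p=r(t+Y)/(r-tY)$ is finite and $tp>0$.

Along the corresponding subsequence, $s=-x+o(\|x\|)$, and $\mu_1\ne0$ eventually because $1+tp>0$. So the slopes of the next first directions tend to $t'=p$, and the limit points of the next pairs are again oblique.

If $Y=-ab/c$, then $\alpha\ne0$ eventually along the subsequence, and $x'$ is $A$-orthogonal to $z$. In the limit $x'$ is parallel to $d^2$. So $p'=-1/t$ and $t'p'<0$, which is impossible.

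Every oblique limit point therefore has $Y=0$, that is, $p=t$. But then $t'=t$, and along a further subsequence either $\alpha=0$ and $p'=rt$, or $\alpha\ne0$ and $p'=-r/t$. In neither case is $p'=t'$. □

**Lemma 5** *If $b_k\to0$ along an infinite run of Algorithm RS, then $Y_k$ is finite for large $k$ and $|Y_k|\to\infty$. Consequently, $\theta_k$ approaches $0$ and $\pi/2$ alternately.*

*Proof* Since $z^TAz\ge2rac|\sigma_1\sigma_2|$, (5) gives $\alpha_k\to0$. Hence $\mu_i=\sigma_i(1+o(1))$. Also $|a_k-c_k|\to1-r$.

If $Y=\infty$, then $\alpha=0$, the frame is retained and $Y'=-b$. If $Y_k$ is finite and $k$ is large, then $Y_{k+1}$ is finite by (6). So $Y_k$ is eventually finite, and $\tan(\theta_{k+1}-\theta_k)=(1+o(1))Y_k/c_k$. As the frames approach the axes, $\min\{|Y_k|,1/|Y_k|\}\to0$.

By (6), $|Y_{k+1}|$ is large if $|Y_k|$ is large, and also if $|Y_k|$ is small and $\alpha_k\ne0$. Thus either $|Y_k|\to\infty$, or $Y_k\to0$ and eventually $\alpha_k=0$. In the second case the tail is a run of Algorithm R, so $\theta_k\to0$ by Proposition 3. But $\alpha_k=0$ means $b_kY_k>0$, so $|\theta_k|$ increases, a contradiction. □

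We now describe the iteration for small $\varepsilon=\sigma_1/\sigma_2=c/Y$. We have

$$\cot(\theta'-\theta)=\varepsilon\,\frac{1+\alpha a}{1+\alpha c},\qquad \alpha=0\ \text{ or }\ \alpha=\frac{-ab\varepsilon}{a^3\varepsilon^2+2abc\varepsilon+c^3}.$$

Together with (6), this shows that both branches of the iteration are analytic in $(\theta,\varepsilon)$ near every point with $\varepsilon=0$ and $a\neq c$. Since $c'=a+O(\varepsilon)$, we obtain, with $\rho=a/c$,

$$\theta'=\theta+\frac\pi2-\varepsilon+O(\varepsilon^2),\qquad
\varepsilon'=\begin{cases}-\rho\,\varepsilon+O(\varepsilon^2)&\text{if }\alpha=0,\\ \rho(\rho-1)\,\varepsilon+O(\varepsilon^2)&\text{if }\alpha\ne0.\end{cases} \tag{11}$$

To first order, an acceleration step multiplies $|\varepsilon|$ by the extra factor $|\rho-1|$. When $d^1$ is near $e_2$, this factor is about $\kappa-1$. This is the origin of the threshold in our main result.

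**Proposition 6** *Let $n=2$ and $\kappa>1$. For almost every initial state, the run of Algorithm RS is infinite. Moreover:*

(i) *if $\kappa<2$, there is a nonempty open set of initial states from which every infinite run is Q-superlinear;*

(ii) *if $\kappa>2$, the initial states of Q-superlinear runs form a null set;*

(iii) *if $(\kappa-1)^3\ge\kappa$, that is, $\kappa\ge2.3247\ldots$, no infinite run is Q-superlinear.*

*Proof* Outside a null set, a major step is given in the variables $(t,Y)$ by one of two rational maps. By (11), neither Jacobian vanishes identically. Hence preimages of null sets are null. Since $x'=0$ requires $b=0$, $Y=0$ or $Y=-ab/c$, almost every run is infinite.

Consider a *double step*, that is, two major steps starting from small nonzero $\theta$ and $\varepsilon$, and put $\zeta=\theta/\varepsilon$. In the first step $\rho$ is close to $r$, and $\alpha\ne0$ if and only if $\zeta<0$. In the second step $\rho$ is close to $\kappa$, $\varepsilon'$ has the sign of $-\varepsilon$, and $b'$ has the sign of $\pi/2-\theta'$. So $\alpha'\ne0$ if and only if $\zeta<1+O(\varepsilon)$.

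We classify double steps by their number of nonzero acceleration steps. By (11), up to errors that tend to zero with $(\theta,\varepsilon)$:

| Type | Range of $\zeta$ | $\varepsilon''/\varepsilon$ | $\theta''/\varepsilon$ |
|---|---|---|---|
| 0 | $\zeta>1$ | $1$ | $\zeta-(1-r)$ |
| 1 | $0<\zeta<1$ | $-(\kappa-1)$ | $\zeta-(1-r)$ |
| 2 | $\zeta<0$ | $-m$ | $\zeta-(1-r+r^2)$ |

Here $m=(\kappa-1)^2/\kappa$, and the boundary $\zeta=0$ is exact. For bounded $\zeta$, the quantities $\zeta''$ and $\varepsilon''/\varepsilon$ are analytic in $(\zeta,\varepsilon)$ on each branch, and the errors are $O(\varepsilon)$. The three types then act, up to $O(\varepsilon)$, by

$$\zeta\mapsto\zeta-(1-r),\qquad \zeta\mapsto r-\frac{\zeta}{\kappa-1},\qquad \zeta\mapsto\frac{1-r+r^2-\zeta}{m}. \tag{12}$$

Types 0 and 2 produce a positive $\zeta$, and type 1 produces a bounded one. Therefore, if $\varepsilon$ is small, a double step of type 1 is followed by at most one of type 2 and at most $\bar j$ of type 0 before type 1 recurs. Meanwhile $\zeta$ stays bounded. Both $\bar j$ and the bound depend only on $\kappa$.

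*Proof of (i).* Start with $0<\zeta<1/2$ and $|\varepsilon|$ small. Since $m<\kappa-1<1$, between consecutive occurrences of type 1 the number $|\varepsilon|$ is multiplied by at most $\kappa-1+O(\varepsilon)<1$. Thus $\varepsilon\to0$ and $\theta=\zeta\varepsilon\to0$ along the double steps. Hence $b_k\to0$, and Lemma 4 applies.

*Reduction for $\kappa>2$.* Take an infinite Q-superlinear run. By Lemmas 4 and 5, its tail consists of double steps with $(\theta,\varepsilon)\to0$. Type 1 occurs infinitely often. Otherwise the tail would be a run of Algorithm R whose first direction alternates between the axes, contrary to Proposition 3.

Since $\kappa>2$, the second map in (12) sends $[0,1/2]$ into $(0,1/2)$. If $\zeta\in(0,1/2]$ at a late double step, then all subsequent ones have type 1, and each multiplies $|\varepsilon|$ by $\kappa-1+o(1)>1$. This is impossible.

A double step of type 1 yields $\zeta''\le r+o(1)<1/2$. So every late one must yield $\zeta''<0$, and must therefore start from $1-r-o(1)\le\zeta\le1+o(1)$. Put

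$$h=1-2r>0,\qquad I=[\,1-r-h/8,\ 1+h/8\,].$$

The tail thus consists of *blocks*, each starting with $\zeta\in I$. A block is made of one double step of type 1, one of type 2, and $j$ of type 0, where $0\le j\le\bar j$. By (12), with $\Lambda=\kappa/(\kappa-1)^3$, a block acts by

$$\zeta\mapsto\Lambda\zeta+r-j(1-r)+O(\varepsilon),\qquad \log|\varepsilon|\mapsto\log|\varepsilon|-\log\Lambda+O(\varepsilon). \tag{13}$$

By analyticity, the derivatives of the errors with respect to $\zeta$ and $\log|\varepsilon|$ are also $O(\varepsilon)$.

*Proof of (iii).* If $\Lambda<1$, then (13) contradicts $\varepsilon\to0$.

If $\Lambda=1$, then $\kappa$ is a root of $\kappa^3-3\kappa^2+2\kappa-1$, and so is irrational. Up to errors tending to zero, $\zeta$ is then rotated by $r$ on a circle of length $1-r$. The rotation number $1/(\kappa-1)$ is irrational, and $I$ has length less than $1-r$. Every exact orbit therefore reaches a fixed positive distance from $I$ within a bounded number of iterations. So the perturbed orbit also leaves $I$, a contradiction.

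*Proof of (ii).* It remains to treat $\Lambda>1$. For small $\eta>0$, let $S$ be the Borel set of points $(\zeta,\varepsilon)$, with $0<|\varepsilon|<\eta$, whose run is an infinite sequence of blocks all starting in $I$. Every Q-superlinear run enters $S$. Since preimages of null sets are null, it suffices to show that $S$ is null.

Suppose that it is not. By Fubini's theorem and Lebesgue's density theorem, there is a segment $\Gamma$, with $\varepsilon$ constant, in which $S$ has relative measure greater than $1-h/(8\Lambda)$. We may assume that $\Gamma$ is the convex hull of $S_0=S\cap\Gamma$.

For small $\eta$, the maps (13) preserve the cone $|d\log|\varepsilon||\le|d\zeta|$. They multiply $d\zeta$ in this cone by $\Lambda(1+O(\varepsilon))$, and they reduce $|\varepsilon|$ geometrically.

Suppose that all points of $S_0$ have the same values of $j$ in their first $i$ blocks. The composition of these $i$ maps sends $\Gamma$ onto a curve along which $\zeta$ has derivative between $\Lambda^i/2$ and $2\Lambda^i$. This curve lies over $I$, by monotonicity and because $\Gamma$ is the convex hull of $S_0$. Since $I$ is bounded, there is a first $i$ for which the next block is not the same for all points of $S_0$.

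By (13), two points that are sent into $I$ with different values of $j$ differ in $\zeta$ by at least

$$\big(1-r-|I|-O(\eta)\big)/\Lambda\ge h/(2\Lambda).$$

So the image of $S_0$ misses an arc of $\zeta$-length $h/(2\Lambda)$ in a curve of $\zeta$-length less than 1. Pulling back, $S_0$ misses at least the fraction $h/(8\Lambda)$ of $\Gamma$. This contradicts the choice of $\Gamma$. □

Since $z$ may be an ascent direction, one might try to improve the algorithm by searching along both $z$ and $-z$. This can freeze the frame near the bisectors of the axes, which is the worst position for a coordinate search.

**Proposition 7** *Let $n=2$, $\kappa>1$ and $0<\bar q<\big(\frac{\kappa-1}{\kappa+1}\big)^2$. There is a nonempty open set of initial states from which the run of Algorithm RS$^\pm$ is infinite and $q_k$ converges to a limit greater than $\bar q$.*

*Proof* At $\theta=\pi/4$ we have $\rho=1$ and $b^2/(ac)=\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Choose a nearby compact interval $\Theta$ on which $0<(\rho-1)^2/\rho<1/2$ and $b^2/(ac)>\bar q$.

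In Algorithm RS$^\pm$ we have $\alpha\ne0$ whenever $b\varepsilon\ne0$. A quarter turn replaces $\rho$ by $1/\rho$ and preserves $b^2/(ac)$. Hence (11) gives

$$\theta''=\theta+O(\varepsilon),\qquad \varepsilon''=-\frac{(\rho-1)^2}{\rho}\,\varepsilon+O(\varepsilon^2).$$

Start with $\theta$ near the midpoint of $\Theta$ and $\varepsilon\ne0$ small. Then $\varepsilon_k$ stays nonzero and tends to zero geometrically, and $\theta_{2k}$ converges within $\Theta$. The direction of $z$ approaches that of $d^2$, which is $A$-orthogonal to $y^2$, so $f(x')/f(y^2)\to1$. By (4), the run is infinite and $q_k$ tends to the limiting value of $b^2/(ac)$. □

## 6 Rotations and acceleration steps in $n$ variables

We first extend the attracting frame of Sect. 4 to any dimension. The proof shows that Algorithm R asymptotically performs two interlaced inverse iterations. The diagonal scaling is borrowed from the classical analysis of the QR algorithm [16].

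**Proposition 8** *Suppose that $\lambda_1<\lambda_2$ and $\lambda_2/\lambda_1<\lambda_{i+1}/\lambda_i$ for $i=2,\dots,n-1$. There is a nonempty open set of initial states from which Algorithm R satisfies $d^i_k\to\pm e_i$ for all $i$, and $\|x_{k+1}\|/\|x_k\|$ lies between two positive multiples of $(\lambda_1/\lambda_2)^k$.*

*Proof* Let $\lambda_1=1$ and $B=A^{-1/2}$. For a large integer $K$, put $W=W_k=B^{k+K}=\mathrm{diag}(\omega_i)$ and

$$\gamma_k=(\omega_2/\omega_1)^2,\qquad \beta_k=\gamma_k+\gamma_k^{-1}\max_{i\ge2}(\omega_{i+1}/\omega_i)^2,$$

where an empty maximum is zero. By hypothesis, $\sum_k\beta_k\to0$ as $K\to\infty$.

We represent a state by $(\tilde x,N)$. Here $x$ is a multiple of $W\tilde x$, the first entry of $\tilde x$ is 1, $N$ is unit lower triangular, and $D$ is the orthonormalization of the columns of $WN$.

Let $\mathbf 1$ be the vector of ones, and let $N^*$ be the unit lower triangular LU factor of $(B^{-1}\mathbf 1,\dots,B^{-n}\mathbf 1)$. The matrix $N^*$ exists, and all entries of $(N^*)^{-1}\mathbf 1$ are nonzero, because the relevant minors are nonzero multiples of Vandermonde determinants. Also $N^*_{21}=\sqrt{\lambda_2}$. The following estimates are uniform on a small neighborhood $\mathcal U$ of $(\mathbf 1,N^*)$.

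Write $WNW^{-1}=DT$, where $T$ is upper triangular with positive diagonal. Then

$$(W^{-1}T^TW)(W^{-1}TW)=(W^{-2}N^TW^2)N=N+O(\gamma).$$

The factors on the left are lower and upper triangular, with the same positive diagonal. Such a factorization depends smoothly on the matrix, so $W^{-1}TW=I+O(\gamma)$. Consequently,

$$W^{-1}DW=N+O(\gamma),\qquad \tilde A:=W^{-1}D^TADW=N^{-1}AN+O(\gamma).$$

Symmetry of $D^TAD$ gives $\tilde A_{ij}=(\omega_j/\omega_i)^2\tilde A_{ji}$. Hence the strictly upper triangular part of $\tilde A$ is

$$\tilde U=\gamma\big[(\lambda_2-1)N_{21}\,e_1e_2^T+O(\beta)\big].$$

Step 1 is a Gauss–Seidel sweep, and multiplies $W^{-1}D^Tx$ by $-(\tilde A-\tilde U)^{-1}\tilde U$. For $x=W\tilde x$ we thus get

$$W^{-1}x'=-\gamma\big[(\lambda_2-1)N_{21}(e_2^T\tilde x-N_{21})\,A^{-1}Ne_1+O(\beta)\big]. \tag{14}$$

The scalar coefficient of $A^{-1}Ne_1$ is bounded away from zero on $\mathcal U$. Moreover, $W^{-1}s=-\tilde x+O(\gamma)$ and $W^{-1}D^Ts=-N^{-1}\tilde x+O(\gamma)$, so all $\mu_i$ are nonzero. It follows that

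$$\tilde x_{k+1}=BN_ke_1+O(\beta_k),\qquad BN_{k+1}e_1=\tilde x_k+O(\beta_k), \tag{15}$$

and that $N_{k+1}$ is the unit lower triangular factor of $B^{-1}(\tilde x_k+O(\gamma_k),N_ke_1,\dots,N_ke_{n-1})$.

Start within distance $\eta$ of $(\mathbf 1,N^*)$, and note that $BN^*e_1=\mathbf 1$. By (15), the vectors $\tilde x_k$ and $BN_ke_1$ are exchanged at each step up to summable errors. While the previous states lie in $\mathcal U$, both are therefore within $O(\eta+\sum_j\beta_j)$ of $\mathbf 1$.

Furthermore, $N_k$ is the unit lower triangular factor of the matrix formed by the first $n$ vectors of the list

$$B^{-1}(\tilde x_{k-1}+O(\gamma_{k-1})),\ \dots,\ B^{-k}(\tilde x_0+O(\gamma_0)),\ B^{-k}N_0e_1,\ B^{-k}N_0e_2,\ \dots$$

For the unperturbed data this factor is $N^*$. Only powers of $B^{-1}$ up to the $n$-th occur, so $N_k-N^*=O(\eta+\sum_j\beta_j)$ uniformly in $k$. By induction, the run stays in $\mathcal U$ if $\eta$ is small and $K$ is large. Finally, $W_kN_kW_k^{-1}\to I$ gives convergence of the directions, and (14) gives the rate. □

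The acceleration step excludes this limit, whatever the dimension and the condition number.

**Proposition 9** *Let $\lambda_1<\lambda_2$. Consider an infinite run of Algorithm RS or RS$^\pm$ which is nondegenerate, in the sense that $\mu_1\ne0$ for all large $k$. Then the line spanned by $d^1_k$ does not converge to the line spanned by $e_1$.*

*Proof* Suppose that it does, and let $\Pi$ be the orthogonal projector onto $e_1^\perp$. The displacement $s_k$ is parallel to $d^1_{k+1}$ and is $O(\|x_k\|)$. Hence $\Pi x_{k+1}=\Pi x_k+o(\|x_k\|)$, and

$$f(y^n_k)\ge f(x_{k+1})\ge f(\Pi x_{k+1})=f(\Pi x_k)+o(\|x_k\|^2). \tag{16}$$

Let $(\bar x,\bar D)$ be a limit point of $(x_k/\|x_k\|,D_k)$. From this state, the first search leads to $\Pi\bar x$. The other searches use a basis of $e_1^\perp$, and so strictly decrease $f$ unless $\Pi\bar x=0$. Since Step 1 is continuous, (16) implies $\Pi\bar x=0$.

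It follows that the directions of $x_k$, $z_k$ and $\nabla f(x_{k+1})$ all tend to $\pm e_1$. In particular, $\nabla f(x_{k+1})^Tz_k\ne0$ for large $k$. This is already impossible for RS$^\pm$.

For RS it implies $\alpha=0$ and $\nabla f(y^n)^Tz>0$. Both vectors are nearly parallel to $d^1$, so $\sigma_1(d^1)^T\nabla f(y^n)>0$. Write $s=\sigma_1d^1+h$ with $h\perp d^1$, and put $a=(d^1)^TAd^1$. Exactness of the first search gives $(d^1)^T\nabla f(y^n)=(d^1)^TAh$. Also $h^TAh\ge a\|h\|^2$ for large $k$, because $\lambda_1<\lambda_2$. Hence

$$a'\|s\|^2=s^TAs=a\sigma_1^2+2\sigma_1(d^1)^TAh+h^TAh>a\|s\|^2 .$$

So $a_k$ is eventually strictly increasing, which contradicts $\lambda_1\le a_k\to\lambda_1$. □

## 7 Concluding remarks and future work

On quadratics in two variables with exact searches, Rosenbrock's rotation alone gives termination or Q-superlinear convergence from all but at most one line of starting points. The simplex gradient step lowers $f$ whenever it is taken. For $\kappa>2$, however, it prevents almost every run from settling on the principal axes, and Q-superlinear convergence is lost. This does not conflict with the experiments in [8], which concern inexact searches, finite budgets and many nonsmooth functions.

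The following questions remain open:

- Proposition 6 does not cover $\kappa=2$, and it does not exclude R-superlinear convergence. We have proved an exactly linear rate on an open set only for the bidirectional variant.
- For $n\ge3$, Proposition 9 concerns the directions only. The rate of Algorithm RS is unknown, as is the behavior of Algorithm R globally or without the gap condition.
- We have not treated nonquadratic functions or inexact nonmonotone searches.
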